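# Unfolded ISTA from an Approximation Perspective: A Sharp Depth Threshold That the True Dictionary Misses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unfolding the iterative soft-thresholding algorithm (ISTA) with a shared orthogonal dictionary gives a class of decoders whose generalization error is well studied. We ask how accurate the best decoder in this class is, and whether it uses the dictionary that generated the signals. For sufficiently sparse signals in dimension $N$ and $n\ll N$ Gaussian measurements, the risk can be made to vanish exactly when the number of layers asymptotically reaches $2.4554\ldots\,N/n$. The true dictionary does not achieve this at any depth proportional to $N/n$, nor does any other dictionary chosen independently of the measurement matrix. The optimal dictionary can nevertheless be taken to agree with the true one up to a vanishing error in every atom. For non-uniformly used atoms, we exhibit a range of $n$ in which the optimal network has vanishing risk, while every dictionary independent of the measurement matrix is asymptotically no better than the zero decoder, at any depth.

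## 1 Introduction

Unfolding turns an iterative reconstruction method into a neural network whose weights keep a meaning. In the model of Behboodi, Rauhut and Schnoor [1], $L$ steps of ISTA recover a signal $x\in\mathbb R^N$ from $n$ measurements $y=Ax$. The only weight is an orthogonal dictionary shared by all layers, so training is a form of dictionary learning. By [1], about $N^2\log L$ samples suffice for the trained network to be almost as good as the best one in the class. Generalization bounds have since been obtained for many related architectures [2, 3, 4]; see [5] for a recent survey.

Such bounds do not say how good the best network is. If the signals are exactly sparse in an orthonormal basis $\Phi_0$, one might expect that training can do no better than to find $\Phi_0$. This suggests a question. *How many layers are needed before the class contains an accurate decoder, and is that decoder given by the true dictionary?*

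We answer it for $n\ll N$. The relevant constants are
$$
t_*=\min_{a>0}\frac{a}{(1-e^{-a})^2}=2.4554\ldots
$$
and the minimizer $t_0=1.2564\ldots$. Let the depth be $L\sim tN/n$ with $t\ge t_0$. For sufficiently sparse unit signals and Gaussian measurements, the smallest mean error in the class tends to
$$
\bigl(1-\sqrt{t/t_*}\bigr)_+ .
$$
The true dictionary with its best threshold has error $e^{-t}$, which is strictly larger for $t>t_0$. Training can also reduce the required number of measurements by an unbounded factor. Both gains require adapting the dictionary to $A$, so no method that learns it from the signals alone obtains them.

The lower bound comes from a new estimate for the output of ISTA, which replaces the linear growth in $L$ in [1, Lemma 3] by $\sqrt L$ with the optimal constant. The matching construction uses two facts. When $n\ll N$, a small change of the dictionary $\Phi$ can change $A\Phi$ completely. Moreover, a vanishing fraction of atoms can absorb the constraint imposed by orthogonality.

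The paper is organized as follows. Section 2 describes the networks and related work, and Section 3 collects standard tools. Section 4 states and proves the main result. Section 5 draws consequences for sparse recovery.

### Notation

We write $\|\cdot\|_p$ for the $\ell_p$-norm, $\|z\|_0$ for the number of nonzero entries, and $\|\cdot\|_{2\to2}$ for the spectral norm. The vector $z_\Omega$ agrees with $z$ on $\Omega$ and vanishes elsewhere. The standard basis vectors are $e_j$, and $O(N)$ is the orthogonal group. Soft thresholding $S_\lambda(a)=\operatorname{sign}(a)(|a|-\lambda)_+$ acts entrywise. Constants $C$ may change from line to line but do not depend on the dimensions. For random quantities, $o(1)$ means convergence to zero in probability. For vectors it refers to the $\ell_2$-norm.

## 2 Thresholding Networks and Dictionary Learning

### 2.1 The Hypothesis Class

For $W\in\mathbb R^{n\times N}$, $\lambda>0$ and a stepsize with $\tau\|W\|_{2\to2}^2\le1$, ISTA [6] computes
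$$
z^0=0,\qquad z^{l+1}=S_{\tau\lambda}\bigl(z^l+\tau W^\top(y-Wz^l)\bigr). \tag{1}
$$
This is the proximal gradient method for
$$
F(z)=\tfrac12\|y-Wz\|_2^2+\lambda\|z\|_1 .
$$
Given $\Phi\in O(N)$, put $W=A\Phi$ and $h_{\Phi,\lambda}(y)=\sigma(\Phi z^L)$, where $\sigma$ is the projection onto the unit ball. For fixed $\lambda$, these decoders form the class $\mathcal H_1^L$ of [1]. The larger class $\mathcal H_2^L$ consists of the maps $\sigma(\Psi z^L)$ with a separate $\Psi\in O(N)$.

Signals are drawn from a distribution on the unit sphere. We use the unsquared loss, as in [2] and the proofs of [1], and set
$$
\mathcal L(h)=\mathbb E_x\|h(Ax)-x\|_2,\qquad \mathcal L^*=\inf_{\lambda>0}\ \inf_{\Phi\in O(N)}\mathcal L(h_{\Phi,\lambda}).
$$
The zero decoder has risk $1$. A dictionary is *oblivious* if it is independent of $A$ and of the test signal. Examples are the true dictionary, any dictionary computed from training signals alone, and any dictionary trained for an independent measurement matrix.

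### 2.2 Related Forms of Learned Reconstruction

Since the introduction of LISTA [7], its speed has been explained by layer-dependent weights and thresholds [8], by factorizations of the Gram matrix [9], and by larger stepsizes [10]. In these works the sparsity basis is given, and none of these extra parameters is available in $\mathcal H_1^L$. Sharp tradeoffs between iterations and measurements for projected gradient descent appear in [11], with a regularizer independent of the random matrix.

Closest in spirit is task-driven dictionary learning [12], where benefits for compressive sensing are observed experimentally. Weighted $\ell_1$-minimization is known to exploit non-uniform support probabilities [13, 14]. We borrow this idea and show that an unweighted network with an orthogonal dictionary can realize the weights. We are not aware of an earlier determination of $\mathcal L^*$, or of a proof that it can lie below the risk of every oblivious dictionary.

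## 3 Tools from Optimization and Probability

### 3.1 Descent Sequences

We call $(w^l)$ a *descent sequence* for a function $G\ge0$ if $w^0=0$ and
$$
\|w^{l+1}-\xi\|_2^2\le\|w^l-\xi\|_2^2+2\tau\bigl(G(\xi)-G(w^{l+1})\bigr)\quad\text{for all }\xi\text{ and }l. \tag{2}
$$
Proximal gradient iterates for a convex problem have this property if the smooth part has a $1/\tau$-Lipschitz gradient [15, Lemma 2.3]. In particular, (1) is a descent sequence for $F$.

The gradient flow gives a second example. By [16, Theorems 3.1 and 3.2], there is a Lipschitz curve $\zeta$ with $\zeta(0)=0$ such that, almost everywhere,
$$
-\dot\zeta\in\partial F(\zeta),\qquad \tfrac{d}{dt}F(\zeta)=-\|\dot\zeta\|_2^2. \tag{3}
$$
Integrating $\frac{d}{dt}\|\zeta-\xi\|_2^2\le2(F(\xi)-F(\zeta))$ shows that $(\zeta(l\tau))_l$ is a descent sequence for $F$.

**Lemma 1.** *For $l\le L$, the iterates (1) satisfy*
$$
\lambda\|z^l\|_1\le\tfrac12\|y\|_2^2,\qquad \|Wz^l\|_2\le2\|y\|_2,\qquad \|z^l\|_2\le\sum_{i<L}\|z^{i+1}-z^i\|_2\le\sqrt{\tau L}\,\|y\|_2 .
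$$
*Moreover, the map $y\mapsto z^L$ is $\sqrt{\tau L}$-Lipschitz.*

*Proof.* Taking $\xi=z^l$ in (2) gives $\|z^{l+1}-z^l\|_2^2\le2\tau(F(z^l)-F(z^{l+1}))$. Hence $F(z^l)\le F(0)=\frac12\|y\|_2^2$, which gives the first two bounds. The third follows by summation and Cauchy–Schwarz. If two inputs differ by $\eta$, the differences $\Delta^l$ of their iterates satisfy
$$
\|\Delta^{l+1}\|_2^2\le\|\Delta^l\|_2^2+2\tau\langle W\Delta^l,\eta-W\Delta^l\rangle+\tau\|\eta-W\Delta^l\|_2^2\le\|\Delta^l\|_2^2+\tau\|\eta\|_2^2 .\qquad\square
$$

### 3.2 Gaussian Width Estimates

For a compact symmetric set $T\subset\mathbb R^N$ and a standard Gaussian vector $g$, let $\omega(T)=\mathbb E\max_{z\in T}\langle g,z\rangle$ and $\operatorname{rad}(T)=\max_{z\in T}\|z\|_2$. Part (a) below combines Gordon's inequalities [17] with Gaussian concentration. Part (b) is the matrix deviation inequality [18].

**Lemma 2.** *Let $\Gamma\in\mathbb R^{k\times N}$ have independent standard Gaussian entries.*

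*(a) For $a>0$, with probability at least $1-2e^{-a^2/2}$, all unit vectors $r\in\mathbb R^k$ satisfy*
$$
\Bigl|\max_{z\in T}\langle r,\Gamma z\rangle-\omega(T)\Bigr|\le\operatorname{rad}(T)(\sqrt k+a).
$$

*(b) $\mathbb E\max_{z\in T}\bigl|\|\Gamma z\|_2-\sqrt k\|z\|_2\bigr|\le C\omega(T)$.*

Let $A\in\mathbb R^{n\times N}$ have independent $\mathcal N(0,1/n)$ entries. If $T$ is also convex, with $\operatorname{rad}(T)\le1$ and $\omega(T)=o(\sqrt n)$, then (b) and polarization give
$$
\max_{z,z'\in T}|\langle Az,Az'\rangle-\langle z,z'\rangle|=o(1). \tag{4}
$$
We will bound widths using, for $\theta>0$,
$$
\langle g,z\rangle\le\theta\|z\|_1+\|S_\theta(g)\|_2\|z\|_2,\qquad \mathbb E\,S_\theta(g_1)^2\le2\theta^{-3}e^{-\theta^2/2}. \tag{5}
$$
The second inequality follows by integrating $e^{-(\theta+a)^2/2}\le e^{-\theta^2/2}e^{-\theta a}$ against $a^2\,da$.

## 4 Approximation Error of Deep Thresholding Networks

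We work in the following regime.

**(R)** We have $n\to\infty$, $N/n\to\infty$ and $Ln/N\to t\in(0,\infty)$. The matrix $A$ has independent $\mathcal N(0,1/n)$ entries, and $\tau=\|A\|_{2\to2}^{-2}$. The signal distribution may depend on the dimensions but not on $A$.

By Lemma 2(a), all singular values of $A$ are $(1+o(1))\sqrt{N/n}$. Thus $\tau\to0$ and $\tau L\to t$.

Write $x=\Phi_0u$ with $\Phi_0\in O(N)$, and put
$$
p_j=\mathbb P(u_j\ne0),\qquad s=\sum_jp_j,\qquad H=\sum_jp_j\log\frac e{p_j},\qquad d=\#\{j:p_j>0\}.
$$
We consider two sparsity assumptions.

**(S1)** $s\log(N/n)=o(n)$.

**(S2)** $H=o(n)$ and $d\log(ed)=o(N)$.

The first is the usual scaling in compressive sensing. The second bounds the entropy $H$ of the support probabilities, which does not involve the ambient dimension.

**Theorem 1.** *In the regime (R), the following hold.*

*(a) For every distribution, $\mathcal L^*\ge(1-\sqrt{t/t_*})_+-o(1)$.*

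*(b) Assume (S1) or (S2), and $t\ge t_0\limsup d/N$. Then*
$$
\mathcal L^*=\bigl(1-\sqrt{t/t_*}\bigr)_++o(1).
$$
*Under (S1), this value is attained by dictionaries with $\max_j\|(\Phi-\Phi_0)e_j\|_2=o(1)$.*

*(c) For every distribution and every oblivious $\Phi$,*
$$
\inf_{\lambda>0}\mathcal L(h_{\Phi,\lambda})\ge e^{-t}-o(1).
$$
*Under (S1), the true dictionary attains $e^{-t}+o(1)$.*

*(d) Suppose that the law of $u$ is invariant under coordinatewise sign changes and that $\mathbb E\|u\|_4^4=o(\log(N/n)/n)$. Then every oblivious $\Phi$ has risk at least $1-o(1)$, simultaneously for all depths and thresholds.*

The condition on $t$ in (b) is automatic if $t\ge t_0$ or $d=o(N)$. Under either sparsity assumption, therefore,
$$
\mathcal L^*\to0\quad\text{if and only if}\quad t\ge t_* .
$$

To see where the constant comes from, suppose that $W$ acts on the relevant sparse vectors as $cA\Phi_0$. For a small threshold, $L$ layers then multiply the signal by about
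$$
\gamma=\frac{1-e^{-c^2t}}{c}. \tag{6}
$$
An oblivious dictionary has $c=1$. The maximum of (6) is $\sqrt{t/t_*}$, attained at $c^2=t_0/t$. The proof shows that no nonlinear effect beats this maximum, and that an orthogonal dictionary can realize it.

### 4.1 A Perturbation Result

The following lemma compares ISTA with a descent sequence for another function. The way the two inequalities (2) are combined is familiar from error estimates for gradient flows [19].

**Lemma 3.** *Let $(w^l)$ be a descent sequence for $G\ge0$, and let $\delta\ge0$. Suppose that for each $l<L$ there is a vector $\tilde w^l$ such that*
$$
\|\tilde w^l-w^l\|_2\le\delta,\qquad F(\tilde w^l)\le G(w^l)+\delta,\qquad G(z^{l+1})\le F(z^{l+1})+\delta .
$$
*Then $\|z^L-w^L\|_2^2\le2\tau G(0)+4\tau L\delta+2\delta\sqrt{\tau L}\,\|y\|_2$.*

*Proof.* Apply (2) to $(z^l)$ with $\xi=\tilde w^l$. Replacing $\tilde w^l$ by $w^l$ in the two squared distances changes their difference by at most $2\delta\|z^{l+1}-z^l\|_2$. Hence
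$$
\|z^{l+1}-w^l\|_2^2\le\|z^l-w^l\|_2^2+2\tau\bigl(G(w^l)+\delta-F(z^{l+1})\bigr)+2\delta\|z^{l+1}-z^l\|_2 .
$$
Applying (2) to $(w^l)$ with $\xi=z^{l+1}$ gives
$$
\|z^{l+1}-w^{l+1}\|_2^2\le\|z^{l+1}-w^l\|_2^2+2\tau\bigl(F(z^{l+1})+\delta-G(w^{l+1})\bigr).
$$
Add these inequalities, sum over $l$, and use Lemma 1. $\square$

### 4.2 Boundedness: The Sharp Constant

Growth of order $\sqrt L$ already follows from Lemma 1. For the linear Landweber method, the constant $t_*^{-1/2}=0.6381\ldots$ is classical and follows by diagonalization [20]. We show that thresholding cannot increase it.

**Theorem 2.** *For all $W$, $y$, $\lambda$ and $L$, the iterates (1) satisfy*
$$
\|z^L\|_2\le\bigl(\sqrt{L/t_*}+1\bigr)\sqrt\tau\,\|y\|_2 .
$$

*Proof.* Rescaling $y$ and $\lambda$, we may assume $\|y\|_2=1$. Lemma 3 with $G=F$ and $\delta=0$ gives $\|z^L-\zeta(\tau L)\|_2\le\sqrt\tau$. It therefore suffices to prove, for every time $t$, that
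$$
t_*\|\zeta(t)\|_2^2\le t. \tag{7}
$$
If $0$ minimizes $F$, then $\zeta\equiv0$. Otherwise $q=1-\sqrt{2F(\zeta)}$ lies in $(0,1)$ at positive times. It is locally Lipschitz because $\min F>0$.

Put $r=y-W\zeta$ and $\mu=\langle\zeta,\dot\zeta\rangle$. By (3) and homogeneity of the $\ell_1$-norm,
$$
\mu=\langle y-r,r\rangle-\lambda\|\zeta\|_1\le\|r\|_2-\tfrac12\|r\|_2^2-F(\zeta).
$$
Here $\|r\|_2\le1-q$, and $a-a^2/2$ is increasing on $[0,1]$. Also, (3) gives $\dot q=\|\dot\zeta\|_2^2/(1-q)$. Consequently,
$$
\mu\le q(1-q),\qquad \|\zeta\|_2^2\,\dot q\ge\frac{\mu^2}{1-q}. \tag{8}
$$

Consider the strictly convex function
$$
\varphi(q)=\frac{-\log(1-q)}{q^2}=\sum_{i\ge1}\frac{q^{i-2}}{i}.
$$
Its minimum is $t_*$, attained at $q_*=1-e^{-t_0}>1/2$. It satisfies
$$
(q\varphi)'>0,\qquad(1-q)(2q\varphi+q^2\varphi')=1. \tag{9}
$$
We claim that $\mathcal V=\|\zeta\|_2^2\,\varphi(\min\{q,q_*\})$ satisfies $\dot{\mathcal V}\le1$ almost everywhere.

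If $q\le q_*$, then $\varphi'(q)\le0$, and (8) yields
$$
\dot{\mathcal V}\le2\varphi\mu+\frac{\varphi'\mu^2}{1-q}.
$$
For $\mu\le q(1-q)$, the derivative of the right-hand side in $\mu$ is at least $2(q\varphi)'>0$. Its value at $\mu=q(1-q)$ is $1$ by (9).

If $q>q_*$, then
$$
\dot{\mathcal V}=2t_*\mu\le2t_*q_*(1-q_*)=1,
$$
using $q_*>1/2$ and (9) at $q_*$. This proves the claim.

Finally, $\|\zeta(t)\|_2^2\le t\,(F(0)-F(\zeta(t)))\le tq$, so $\mathcal V\to0$ as $t\to0$. Thus $t_*\|\zeta(t)\|_2^2\le\mathcal V(t)\le t$, which is (7). $\square$

**Corollary 1.** *If $\mathbb E\,xx^\top=I/N$, then for every matrix $A$ and every $h\in\mathcal H_2^L$,*
$$
\mathcal L(h)\ge1-\sqrt{\frac{Ln}{t_*N}}-\sqrt{\frac nN}.
$$

*Proof.* The loss is at least $1-\|z^L\|_2$, and $\tau\,\mathbb E\|Ax\|_2^2=\tau\operatorname{tr}(AA^\top)/N\le n/N$. $\square$

For isotropic signals, even a designed measurement matrix thus cannot lower the depth threshold.

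### 4.3 Tying the Last Layer

The class $\mathcal H_2^L$ is introduced in [1] as a technical device. The next lemma shows that, on the signals of interest, the tied class has almost the same freedom. The map used on the kernel is the direct rotation of Davis and Kahan [21].

**Lemma 4.** *Let $A$ have full row rank and smallest singular value $\sigma_{\min}$. Let $WW^\top=AA^\top$ and $\Psi\in O(N)$. Then there is $\Phi\in O(N)$ with $A\Phi=W$ and*
$$
\|(\Phi-\Psi)v\|_2\le\frac{4}{\sigma_{\min}}\bigl(\|Wv\|_2+\|A\Psi v\|_2\bigr)\quad\text{for all }v.
$$

*Proof.* Replacing $A$ by $A\Psi$, assume $\Psi=I$. Let $P$ and $P'$ be the orthogonal projections onto the row spaces of $W$ and $A$. On the row space of $W$, define $\Phi W^\top r=A^\top r$. This is an isometry onto the row space of $A$.

The contraction $K=(I-P')|_{\ker W}$ maps into $\ker A$, which has the same dimension as $\ker W$. Write its polar decomposition as $K=U|K|$ with an isometry $U$ onto $\ker A$, and set $\Phi=U$ on $\ker W$. Then $\Phi\in O(N)$ and $A\Phi=W$.

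For $w\in\ker W$,
$$
\langle Uw,w\rangle=\langle Uw,Kw\rangle=\langle w,|K|w\rangle\ge\|Kw\|_2^2=\|w\|_2^2-\|P'w\|_2^2 .
$$
Hence $\|Uw-w\|_2\le\sqrt2\|P'w\|_2$. Taking $w=v-Pv$ gives
$$
\|\Phi v-v\|_2\le(2+\sqrt2)\|Pv\|_2+\sqrt2\|P'v\|_2 .
$$
Conclude with $\sigma_{\min}\|Pv\|_2\le\|Wv\|_2$ and $\sigma_{\min}\|P'v\|_2\le\|Av\|_2$. $\square$

### 4.4 Oblivious Dictionaries

If $\Phi$ is oblivious, then $W=A\Phi$ is Gaussian and independent of $v=\Phi^\top x$. Since $v$ need not be sparse, we analyze ISTA for an arbitrary unit vector. In this subsection put
$$
\theta=\sqrt{2\log(N/n)},\qquad\lambda_0=\theta/\sqrt n .
$$

**Proposition 1.** *In the regime (R), let $W=A\Phi$ and $y=Wv$, with $\Phi$ and the unit vector $v$ deterministic. With probability $1-o(1)$, the following hold, with all error terms uniform in $v$ and $\lambda$.*

*(i) For all $\lambda$ and all $l\in\mathbb N$, either $\|z^l\|_1\le2/\lambda_0$ or $\|z^l\|_2\le3/\theta$.*

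*(ii) For all $\lambda$, $\|z^L\|_2\le1-e^{-t}+o(1)$.*

*(iii) For $\lambda=\lambda_0$, $z^L=(1-e^{-t})S_{\lambda_0}(v)+o(1)$.*

*Proof. Step 1: a quotient property.* We need a form with sharp constant of the quotient property of Gaussian matrices [22]. Let
$$
T=\{z:\|z\|_1\le1,\ \|z\|_2\le n^{-1/2}\}.
$$
Take $n$ disjoint blocks of $\lfloor N/n\rfloor$ coordinates and put weight $\pm1/n$ on the largest $|g_j|$ in each. This shows $\omega(T)\ge(1-o(1))\theta$. By Lemma 2(a) with $k=n$ and $a=\sqrt n$, the convex set $WT$ contains the centered ball of radius $(1-o(1))\lambda_0$. So every $b\in\mathbb R^n$ has a representation
$$
b=W\xi,\qquad\|\xi\|_1\le(1+o(1))\frac{\|b\|_2}{\lambda_0},\qquad\|\xi\|_2\le(1+o(1))\frac{\|b\|_2}{\theta}. \tag{10}
$$
Take $b=y$, whose norm is $1+o(1)$. Then $F(\xi)=\lambda\|\xi\|_1$. Summing (2) and using that $F(z^l)$ decreases gives
$$
\|z^l-\xi\|_2^2+2\tau l\lambda\|z^l\|_1\le\|\xi\|_2^2+2\tau l\lambda\|\xi\|_1 .
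$$
Thus $\|z^l\|_1\le\|\xi\|_1$ or $\|z^l\|_2\le2\|\xi\|_2$, which proves (i).

*Step 2: the small coordinates.* Let $\Omega$ index the $k=\lceil n/\theta\rceil$ largest entries of $v$ in modulus. Then
$$
k=o(n),\qquad\|v_{\Omega^c}\|_\infty\le k^{-1/2}\le\lambda_0\theta^{-1/2}.
$$
Let $P$ project orthogonally onto $E=\operatorname{span}(\{v\}\cup\{e_j:j\in\Omega\})$. By (4), $W$ preserves inner products of unit vectors in $E$ up to $o(1)$.

Let $T'=\{z:\theta\|z\|_1+\eta\sqrt n\|z\|_2\le1\}$, where $\eta\to0$ sufficiently slowly. Orthogonal projections do not increase Gaussian width, so (5) gives
$$
\omega((I-P)T')\le1+\sqrt{2\theta^{-3}}/\eta=1+o(1),\qquad\operatorname{rad}((I-P)T')\le\frac1{\eta\sqrt n}.
$$
The space $WE$ has dimension at most $k+1$ and is independent of $W(I-P)$. Condition on it and apply Lemma 2(a) with $a=n^{1/4}$. For all $r\in WE$ and all $z$, we obtain
$$
\langle r,W(I-P)z\rangle\le(1+o(1))\|r\|_2\bigl(\lambda_0\|z\|_1+\eta\|z\|_2\bigr). \tag{11}
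$$

*Step 3: a comparison function.* Put $\beta=\lambda/\lambda_0$ and $\vartheta(\rho)=\min\{1,\beta/\|\rho\|_2\}$. The Huber function
$$
\psi(\rho)=\max_{\|r\|_2\le\beta}\bigl(\langle r,\rho\rangle-\tfrac12\|r\|_2^2\bigr)=\bigl(\vartheta-\tfrac12\vartheta^2\bigr)\|\rho\|_2^2
$$
is convex, with $1$-Lipschitz gradient $\vartheta\rho$. Define
$$
G(z)=\psi(v-z_\Omega)+\lambda\|z_\Omega\|_1 .
$$
Its proximal gradient iterates are supported on $\Omega$ and satisfy
$$
w^{l+1}=S_{\tau\lambda}\bigl(w^l+\tau\,\vartheta(v-w^l)\,(v_\Omega-w^l)\bigr).
$$
As $\tau\le1$, induction shows that $w^l_j$ lies between $0$ and $(1-(1-\tau)^l)v_j$. In particular,
$$
\|v-w^l\|_2\le1,\qquad\|w^L\|_2\le1-(1-\tau)^L.
$$
For $\lambda=\lambda_0$ we have $\vartheta=1$ throughout, and $w^L=(1-(1-\tau)^L)S_{\lambda_0}(v)$. Since $G(0)\le1/2$, both (ii) and (iii) follow once the hypotheses of Lemma 3 are verified with $\delta=o(1)$.

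*Step 4: verification.* Let $\rho=v-w^l\in E$. Represent $(1-\vartheta)W\rho$ by $\xi$ as in (10), and put $\tilde w^l=w^l+\xi$. Then $\|\xi\|_2=o(1)$ and $y-W\tilde w^l=\vartheta W\rho$. Therefore
$$
F(\tilde w^l)\le(1+o(1))\bigl(\tfrac12\vartheta^2\|\rho\|_2^2+\beta(1-\vartheta)\|\rho\|_2\bigr)+\lambda\|w^l\|_1=G(w^l)+o(1).
$$

Next let $z=z^l$ with $l\le L$. Lemma 1 gives $\|z\|_2\le C$ and $\lambda\|z\|_1\le C$. Put $\rho=v-z_\Omega\in E$ and $r=\vartheta W\rho$. Then
$$
\tfrac12\|y-Wz\|_2^2\ge\langle r,y-Wz\rangle-\tfrac12\|r\|_2^2=\psi(\rho)-\langle r,Wz_{\Omega^c}\rangle+o(1).
$$
We have $\|r\|_2\le(1+o(1))\min\{\beta,C\}$. Splitting $z_{\Omega^c}$ with $P$ and using (11) gives
$$
\langle r,Wz_{\Omega^c}\rangle\le\vartheta\langle\rho,z_{\Omega^c}\rangle+\lambda\|z_{\Omega^c}\|_1+o(1).
$$
The first term on the right is bounded in modulus both by $C\|\rho\|_2$ and by
$$
\frac{\beta}{\|\rho\|_2}\|v_{\Omega^c}\|_\infty\|z\|_1\le\frac{C\theta^{-1/2}}{\|\rho\|_2}.
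$$
Taking the geometric mean bounds it by $C\theta^{-1/4}=o(1)$. Hence $F(z)\ge G(z)-o(1)$. None of the events or error terms above depends on $\lambda$. $\square$

### 4.5 Main Result

We now give the construction in a general form, for deterministic measurement matrices. Condition (13) below is a restricted isometry property for frames in the spirit of [23]. Recall that $B$ is a partial isometry if $BB^\top$ is an orthogonal projection.

**Theorem 3.** *Fix $c,t,C_0>0$ and $\varepsilon\in(0,1)$. Let $n\to\infty$, $N/n\to\infty$, $\tau\|A\|_{2\to2}^2\le1$ and $\tau L\to t$. Assume that the singular values of $A$ lie between $C_0^{-1}\sqrt{N/n}$ and $C_0\sqrt{N/n}$. Let $B\in\mathbb R^{N\times M}$ be a partial isometry with*
$$
M\le(1-\varepsilon)N,\qquad c^2ABB^\top A^\top\preceq(1-\varepsilon)AA^\top. \tag{12}
$$
*Let $1\le k=o(n)$ and $T_k=\{z\in\mathbb R^M:\|z\|_2\le1,\ \|z\|_1\le\sqrt k\}$, and assume*
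$$
\max_{z,z'\in T_k}|\langle ABz,ABz'\rangle-\langle Bz,Bz'\rangle|\to0. \tag{13}
$$
*Let $x$ be a random vector in the range of $B$, with $\|x\|_2\le1$ and $\mathbb E\|B^\top x\|_0=o(k)$.*

*Then there is $\Phi\in O(N)$ such that ISTA with $W=A\Phi$, $y=Ax$ and $\lambda=k^{-1/2}$ satisfies*
$$
\Phi z^L=\gamma x+o(1),
$$
*with $\gamma$ as in (6). If $B$ consists of the first $M$ columns of some $\Psi\in O(N)$, then in addition*
$$
\|(\Phi-\Psi)e_j\|_2\le C(1+\|A\Psi e_j\|_2)\sqrt{n/N}\quad\text{for all }j.
$$

*Proof. Step 1: the matrix $W$.* Put $\Sigma=AA^\top-c^2ABB^\top A^\top$ and $\nu=\lfloor(N-M)/n\rfloor$. For a matrix $O\in O(n)$ to be chosen, define
$$
V=\nu^{-1/2}\Sigma^{1/2}O,\qquad W=[\,cAB\mid V\mid\cdots\mid V\mid0\,]\in\mathbb R^{n\times N},
$$
with $\nu$ copies of $V$. Then $WW^\top=AA^\top$. By (12), the singular values of $V$ are bounded above and below by positive constants.

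There is nothing to prove when $x=0$. Otherwise put
$$
v=B^\top x,\qquad\hat v=v/\|v\|_2,\qquad a=AB\hat v .
$$
Then $Bv=x$, $B^\top B\hat v=\hat v$ and $y=\|v\|_2\,a$. By Markov's inequality, we may discard an event of probability $o(1)$ and assume $\|v\|_0=o(k)$ uniformly. It follows that $\hat v\in T_k$, $\lambda\|v\|_1=o(1)$ and $\|a\|_2=1+o(1)$.

For Haar distributed $O$, the vector $V^\top a$ is uniform on a sphere of bounded radius, so $\mathbb E_O\|V^\top a\|_4^4\le C/n$. By Fubini's theorem, we can fix $O$ so that this bound holds on average over the remaining signals. Since $k=o(n)$, discarding another event of probability $o(1)$ gives
$$
k^{1/4}\|V^\top a\|_4=o(1). \tag{14}
$$

*Step 2: the copies of $V$ do not interfere.* Let $z=z^l$ with $l\le L$. Let $z'$ consist of its first $M$ entries, and let $\bar z\in\mathbb R^n$ be the sum of the next $\nu$ blocks. Thus $Wz=cABz'+V\bar z$.

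By Lemma 1, we have $z'\in CT_k$, $\|\bar z\|_1\le C\sqrt k$ and $\|Wz\|_2\le C$. Condition (13) gives $\|ABz'\|_2\le C$. Therefore $\|V\bar z\|_2\le C$, and so $\|\bar z\|_2\le C$. By Hölder's inequality and (14),
$$
|\langle a,V\bar z\rangle|\le\|V^\top a\|_4\,\|\bar z\|_1^{1/2}\|\bar z\|_2^{1/2}=o(1).
$$
Using (13) again, $\langle a,y-Wz\rangle=\|v\|_2-c\langle\hat v,z'\rangle+o(1)$. Consequently,
$$
F(z)\ge G(z)-o(1),\qquad G(z):=\tfrac12\bigl(\|v\|_2-c\langle\hat v,z'\rangle\bigr)^2 .
$$

*Step 3: the output.* Since $\tau\to0$, gradient descent on $G$ is a descent sequence for large $N$. It is given by
$$
w^l=c^{-1}\bigl(1-(1-\tau c^2)^l\bigr)(v,0).
$$
As $W(v,0)=cy$, we have
$$
F(w^l)=\|a\|_2^2\,G(w^l)+\lambda\|w^l\|_1=G(w^l)+o(1).
$$
Lemma 3 with $\tilde w^l=w^l$ yields $z^L=\gamma(v,0)+o(1)$.

Choose $\Psi\in O(N)$ with $\Psi(w,0)=Bw$ for all $w$ in the range of $B^\top$, and take $\Phi$ from Lemma 4. Since $\Psi(v,0)=x$,
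$$
\|\Phi(v,0)-x\|_2\le4C_0(c+1)\|y\|_2\sqrt{n/N}=o(1).
$$
This proves the first assertion. The second follows from Lemma 4, because the columns of $W$ have bounded norm. $\square$

*Proof of Theorem 1.* If $\xi$ is a random vector in the unit ball, independent of $A$, then Fubini's theorem gives
$$
\mathbb E_\xi\|A\xi\|_2=\mathbb E\|\xi\|_2+o(1). \tag{15}
$$

*Part (a).* The loss is at least $1-\|z^L\|_2$. Apply Theorem 2 and (15).

*Part (b).* By continuity, choose $c\in(0,\sqrt{t_0/t}\,]$ such that $\gamma=\min\{1,\sqrt{t/t_*}\}$. Fix $\varepsilon\in(0,1/4)$.

Among the $d$ atoms in use, delete the $\lfloor2\varepsilon d\rfloor$ with the smallest $\mathbb E u_j^2$. Relabel the remaining indices as $J=\{1,\dots,|J|\}$, with $p_1\ge\dots\ge p_{|J|}$. The vector $x'=\Phi_0u_J$ satisfies $\mathbb E\|x-x'\|_2^2\le2\varepsilon$.

Given integers $b_j\ge1$, let $B$ have $b_j$ copies of the column $\Phi_0e_j/\sqrt{b_j}$ for each $j\in J$. Then $B$ is a partial isometry whose range contains $x'$, and
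$$
M=\sum_{j\in J}b_j,\qquad\mathbb E\|B^\top x'\|_0=\sum_{j\in J}b_jp_j .
$$
Since $b_jS_\theta(g_j/\sqrt{b_j})^2=S_{\theta\sqrt{b_j}}(g_j)^2$, inequality (5) gives, for any $\theta>0$,
$$
\omega(BT_k)\le\theta\sqrt k+\Bigl(2\theta^{-3}\sum_{j\in J}e^{-\theta^2b_j/2}\Bigr)^{1/2}. \tag{16}
$$
We choose the parameters as follows.

- Under (S1), take $b_j=1$ and $\theta=\sqrt{2\log(N/n)}$. Choose $k$ with $s=o(k)$ and $k\theta^2=o(n)$. Then $M\le(1-2\varepsilon)N+1$.
- Under (S2), take $b_j=\lceil\log(e+j/n)\rceil$. Choose $k$ with $H=o(k)$ and $k=o(n)$, and put $\theta=(n/k)^{1/4}$. Then $M=o(N)$. Since $jp_j\le s\le H\le n$, we have $b_j\le3\log(e/p_j)$, and so $\sum_Jb_jp_j\le3H$.

In both cases $\mathbb E\|B^\top x'\|_0=o(k)$, $\theta\to\infty$ and $\theta\sqrt k=o(\sqrt n)$. The sum in (16) is eventually at most $n$; under (S2), compare it with $\sum_j(e+j/n)^{-2}$. Hence $\omega(BT_k)=o(\sqrt n)$, and (4) gives (13).

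By Lemma 2(a) and $c^2\limsup d/N\le1$,
$$
c^2\|AB\|_{2\to2}^2\le\frac{c^2}{n}\bigl(\sqrt{|J|}+2\sqrt n\bigr)^2\le(1-2\varepsilon+o(1))\frac Nn .
$$
This gives (12). So Theorem 3 applies to $x'$ for all $A$ in an event of probability $1-o(1)$.

Let $h$ be the resulting decoder. Since $\gamma x'$ lies in the unit ball and $h$ is bounded, $\mathbb E_x\|h(Ax')-\gamma x'\|_2=o(1)$. The Lipschitz bound of Lemma 1 and (15) now yield
$$
\mathcal L(h)\le1-\gamma+(1+\sqrt t)\sqrt{2\varepsilon}+o(1).
$$
Under (S1) we may take $\Psi=\Phi_0$. The width estimate also holds with $B=\Phi_0$, so $\max_j\|A\Phi_0e_j\|_2=1+o(1)$. The last assertion of Theorem 3 then gives $\max_j\|(\Phi-\Phi_0)e_j\|_2=o(1)$. Letting $\varepsilon\to0$ sufficiently slowly and using (a) proves (b).

*Part (c).* Condition on $\Phi$ and $x$, and apply Proposition 1(ii) to $v=\Phi^\top x$. With probability $1-o(1)$, the loss is at least $e^{-t}-o(1)$ for all $\lambda$ at once. The errors are uniform in $v$ and the loss is bounded, so Fubini's theorem gives the lower bound.

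For $\Phi=\Phi_0$, use Proposition 1(iii) together with
$$
\mathbb E\|u-S_{\lambda_0}(u)\|_2\le\lambda_0\sqrt s=o(1).
$$

*Part (d).* Let $\theta$ and $\lambda_0$ be as in Section 4.4, and put $\hat z=\sigma(z^L)$. The loss is at least $1-\langle\hat z,v\rangle$. On the event of Proposition 1(i), Hölder's inequality gives
$$
\langle\hat z,v\rangle\le3/\theta+\|v\|_4\sqrt{2/\lambda_0}
$$
for every depth and threshold. Put $Q=\Phi^\top\Phi_0$. Averaging over the signs of $u$ and applying Jensen's inequality gives
$$
\mathbb E\|v\|_4^4\le3\,\mathbb E\sum_i\Bigl(\sum_jQ_{ij}^2u_j^2\Bigr)^2\le3\,\mathbb E\|u\|_4^4=o(\lambda_0^2).
$$
Integrating over $x$ as in (c) finishes the proof. $\square$

## 5 Consequences for Sparse Recovery

The generalization bound of [1] shows that empirical risk minimization achieves these gains.

**Corollary 2.** *Under the assumptions of Theorem 1(b), take $\lambda$ as in its proof. If the sample size $m$ satisfies $m/(N^2\log N)\to\infty$, every empirical risk minimizer over $\mathcal H_1^L$ has risk $(1-\sqrt{t/t_*})_++o(1)$.*

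*Proof.* By [1, Theorem 2], with probability at least $1-\delta$, the true risk exceeds the empirical risk by at most
$$
C\sqrt{\frac{N^2\log(eL)+\log(4/\delta)}{m}}
$$
throughout $\mathcal H_1^L$. Combine this with Hoeffding's inequality for the decoder constructed above and with Theorem 1(a). $\square$

The next result treats the simplest signal model in all three ranges of $n$. Here $a\ll b$ means $a=o(b)$.

**Corollary 3.** *In the regime (R), let $u$ be uniform among the vectors with exactly $s$ entries $\pm s^{-1/2}$, supported in a fixed set of $d$ indices, where $d\log(ed)=o(N)$. For every $t>0$, the limiting risks with optimal thresholds are as follows.*

| Measurements | Best dictionary | Best oblivious dictionary |
|---|---|---|
| $n\ll s\log(ed/s)$ | $1$ | $1$ |
| $s\log(ed/s)\ll n\ll s\log(N/n)$ | $(1-\sqrt{t/t_*})_+$ | $1$ |
| $s\log(N/n)\ll n$ | $(1-\sqrt{t/t_*})_+$ | $e^{-t}$ |

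*Proof.* Here $H=s\log(ed/s)$ and $\|u\|_4^4=1/s$, and a large threshold gives risk $1$. The last two rows therefore follow from Theorem 1.

The first row is a standard covering argument, as in [24]. Fix $\varepsilon\in(0,1)$ and $\|w\|_2\le1$. Hoeffding's inequality gives
$$
\mathbb P(\langle w,u\rangle\ge\varepsilon)\le e^{-\varepsilon^2s/2}.
$$
On this event, at least $\varepsilon^2s/4$ support indices lie in the set $\{j:|w_j|\ge\varepsilon/(2\sqrt s)\}$, which has at most $4s/\varepsilon^2$ elements. The probability is therefore also at most
$$
2^s\bigl(4s/(\varepsilon^2d)\bigr)^{\varepsilon^2s/4}.
$$
Using the first bound for bounded $d/s$ and the second otherwise, it is at most $e^{-c_\varepsilon H}$ for some $c_\varepsilon>0$.

The ball of radius $2$ in $\mathbb R^n$ has an $\varepsilon$-net of size at most $(5/\varepsilon)^n$. Given any decoder $h$ in the class, take a union bound over the vectors $w=\Phi_0^\top h(y')$, with $y'$ in the net. Since $n=o(H)$, Lemma 1 shows that
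$$
\langle h(Ax),x\rangle\le(1+\sqrt{\tau L})\varepsilon
$$
with probability $1-o(1)$ over $x$, uniformly in $h$. Now let $\varepsilon\to0$. $\square$

The middle row occurs, for example, when $d=2s$, $n\sim s\sqrt{\log s}$ and $N=s^2$.

Finally, the depth threshold also holds for structured measurements, such as subsampled orthogonal transforms with the restricted isometry property.

**Corollary 4.** *Let $n\to\infty$, $N/n\to\infty$, $AA^\top=(N/n)I$, $\tau=n/N$ and $Ln/N\to t>t_0$. Suppose that $s\ll k\ll n$ for some integer $k$, and that the restricted isometry constant $\delta_{2k}$ of $A\Phi_0$ tends to zero. Then $\mathcal L^*\to(1-\sqrt{t/t_*})_+$.*

*Proof.* Repeat the proofs of Theorem 1(a) and (b) with $b_j=1$. Since $c<1$, condition (12) holds for small $\varepsilon$. The set $T_k$ lies in twice the convex hull of the $k$-sparse unit vectors [25, Lemma 3.1], so the maximum in (13) is at most $4\delta_{2k}$. With probability $1-o(1)$ the vector $u$ is $k$-sparse, and then $A$ preserves the norms of $x$ and $x-x'$ up to $o(1)$. This replaces (15), as the loss is bounded. $\square$

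## 6 Conclusion and Outlook

We have located the depth at which unfolded ISTA with a learned orthogonal dictionary becomes accurate, and shown that the true dictionary does not reach it. The atoms of an optimal dictionary can look like the true ones while encoding enough about $A$ to change the risk by a constant. Part (c) of Theorem 1 shows that this advantage is lost when $A$ is redrawn.

The depth threshold depends on the norm-preserving last layer. Under (S1), a free output gain would remove it, by Proposition 1(iii). The failure of oblivious dictionaries in Theorem 1(d), by contrast, persists under any bounded gain, with the same proof.

One range of shallow networks remains open. For $t<t_0\limsup d/N$ under (S1), we only know that the limiting optimal risk lies between $1-\sqrt{t/t_*}$ and $e^{-t}$. Our construction also requires $n/N\to0$, so it does not cover the dimensions of the synthetic experiments in [1]. Whether gradient-based training finds such dictionaries is a further question.

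## References

1. A. Behboodi, H. Rauhut, E. Schnoor. Compressive sensing and neural networks from a statistical learning perspective. arXiv:2010.15658.
2. E. Schnoor, A. Behboodi, H. Rauhut. Generalization error bounds for iterative recovery algorithms unfolded as neural networks. arXiv:2112.04364.
3. V. Kouni, Y. Panagakis. DECONET: an unfolding network for analysis-based compressed sensing with generalization error bounds. arXiv:2205.07050.
4. A. Shultzman, E. Azar, M. Rodrigues, Y. Eldar. Generalization and estimation error bounds for model-based neural networks. arXiv:2304.09802.
5. H.-H. Chou, J. Maly, H. Rauhut. Compressive sensing – introduction and relations to deep learning. arXiv:2608.24211.
6. I. Daubechies, M. Defrise, C. De Mol. An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. *Comm. Pure Appl. Math.* 57, 2004.
7. K. Gregor, Y. LeCun. Learning fast approximations of sparse coding. *ICML*, 2010.
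8. X. Chen, J. Liu, Z. Wang, W. Yin. Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. *NeurIPS*, 2018.
9. T. Moreau, J. Bruna. Understanding trainable sparse coding via matrix factorization. *ICLR*, 2017.
10. P. Ablin, T. Moreau, M. Massias, A. Gramfort. Learning step sizes for unfolded sparse coding. *NeurIPS*, 2019.
11. S. Oymak, B. Recht, M. Soltanolkotabi. Sharp time–data tradeoffs for linear inverse problems. *IEEE Trans. Inform. Theory* 64, 2018.
12. J. Mairal, F. Bach, J. Ponce. Task-driven dictionary learning. *IEEE Trans. Pattern Anal. Mach. Intell.* 34, 2012.
13. M. A. Khajehnejad, W. Xu, A. S. Avestimehr, B. Hassibi. Analyzing weighted $\ell_1$ minimization for sparse recovery with nonuniform sparse models. *IEEE Trans. Signal Process.* 59, 2011.
14. H. Rauhut, R. Ward. Interpolation via weighted $\ell_1$ minimization. *Appl. Comput. Harmon. Anal.* 40, 2016.
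15. A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2, 2009.
16. H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, 1973.
17. Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 1985.
18. C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, Springer, 2017.
19. R. Nochetto, G. Savaré, C. Verdi. A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations. *Comm. Pure Appl. Math.* 53, 2000.
20. G. Vainikko, A. Veretennikov. *Iteration Procedures in Ill-Posed Problems* (in Russian). Nauka, 1986.
21. C. Davis, W. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7, 1970.
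22. P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.* 10, 2010.
23. E. Candès, Y. Eldar, D. Needell, P. Randall. Compressed sensing with coherent and redundant dictionaries. *Appl. Comput. Harmon. Anal.* 31, 2011.
24. K. Do Ba, P. Indyk, E. Price, D. Woodruff. Lower bounds for sparse recovery. *SODA*, 2010.
25. Y. Plan, R. Vershynin. One-bit compressed sensing by linear programming. *Comm. Pure Appl. Math.* 66, 2013.
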